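# Blind source separation for imaging: the optimal number of illuminations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random illuminations are needed to separate point scatterers in second harmonic speckle imaging, where the sources are squares of correlated complex Gaussian variables. We first show that $n$ noiseless illuminations recover all $N$ sources with an error $O(n^{-1/2})$, with a constant that depends on $N$ but not on the correlations. For a fixed correlation matrix the error is $O(n^{-1})$. Both rates are optimal. We then deduce that the imaging resolution is $n^{-1/2}$ times the speckle size, with the same exponent however many scatterers share a speckle grain. Finally, we prove that the kurtosis, or any method based on finitely many moments, has a worst-case error of order at least $n^{-1/(2N)}$. The same holds for every method when noise of fixed strength is added. Our estimator exploits the rare illuminations that place a zero of the speckle near a scatterer.

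## 1 Introduction

Bartels, Pinaud and Varughese [3] introduced an imaging method for diffusive media that relies on Blind Source Separation (BSS). Point scatterers at positions $\mathbf x_j$ are illuminated by random speckle fields $W$. By Second Harmonic Generation (SHG) they radiate with amplitudes $s_j=W(\mathbf x_j)^2$, and one records an unknown linear mixture of the $s_j$. Bartels and Pinaud [2] showed that maximizing the kurtosis approximately separates such sources when they are weakly correlated. This covers scatterers that are far apart compared with the correlation length $\ell_c$ of the speckle. They identify the number $n$ of illuminations as the main practical limitation of this approach, and their simulations use $10^4$ illuminations for $50$ scatterers.

We ask how many illuminations are really needed, and what happens when many scatterers lie in one speckle grain. In related problems, clusters are very expensive: the optimal exponent deteriorates with the number of colliding points, both for finite mixtures [8] and for the super-resolution of point sources [4]. We find that this does not occur here. There are three objectives.

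The first is to obtain the optimal rate of separation for noiseless data. We construct an estimator whose error is $O(n^{-1/2})$ *uniformly over all correlation matrices*, however close to singular, and $O(n^{-1})$ for each fixed one. We prove matching lower bounds.

The second is to apply this to imaging. Distances below $\ell_c$ are recovered with precision $\ell_c/\sqrt n$. For a cluster of spacing $\delta\ell_c$ that is aligned, circular or generic, the individual Green's functions are recovered as soon as $n\gg\delta^{-2}$.

The third is to show that the usual algorithms cannot achieve this. For $N$ aligned scatterers, any method that sees the data only through finitely many empirical moments needs $n\gtrsim\delta^{-2N}$. This includes RobustICA [17], which is used in [2, 3].

The exponent $2$ has a simple origin: a zero of the speckle falls within distance $\delta\ell_c$ of a given point with probability of order $\delta^2$. The use of intensity zeros for super-resolution is a known idea in optics, see [13] for speckles and [9] for a controlled diffraction minimum. Here the illuminations and the mixing are both unknown, so the zeros must be found from the mixed data. It is also classical that a singular density allows rates faster than $n^{-1/2}$ [10], and our estimator adapts the minimum volume ellipsoid of Rousseeuw [15]. Minimax rates for BSS with independent sources are given in [1]. Dependent sources are treated in [5, 11, 14] under structural conditions on their law or cumulants. We are not aware of an earlier rate that remains valid as the sources become collinear.

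Section 2 defines the estimator and states the upper and lower bounds. Section 3 contains the consequences for imaging and the limitation of moment methods. The three theorems are proved in Appendices A, B and C.

## 2 Blind source separation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $e_1,\dots,e_N$ for the canonical basis. For $z\in\mathbb C^N$, $z^2$ is the componentwise square. For a random variable $y$, $\|y\|_2^2=\mathbb E\{|y|^2\}$. Empirical averages and frequencies over the $n$ samples are denoted $\mathbb E_n$ and $\mathbb P_n$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$ Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $N$.

### 2.1 Generalities

Let $N\ge2$. We observe $n$ independent copies of

$$x=As,\qquad s=W^2,\tag{1}$$

where $W\in\mathbb C^N$ is a centered circular Gaussian vector with covariance $\Gamma$. The matrix $A$ is invertible, $\Gamma$ is positive definite with unit diagonal, and both are unknown.

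An estimator is an invertible matrix $B$ computed from the data. We set $y=Bx=Ts$, with $T=BA$. In expectations involving $y$, the matrix $B$ is frozen and $x$ is a new sample. The error is measured by

$$\angle(y_j,s_j)=\arccos\frac{|\mathbb E\{y_j\bar s_j\}|}{\|y_j\|_2\|s_j\|_2},\qquad \mathrm{err}(B)=\min_{\pi}\max_j\angle(y_{\pi(j)},s_j),$$

where $\pi$ runs over permutations. For whitened data this angle is the distance between separating vectors used in [2], with true expectations in place of empirical ones.

We need the following characteristics of $\Gamma$:

$$d_{jk}=\sqrt{1-|\Gamma_{jk}|^2},\qquad d_*=\min_{j\ne k}d_{jk},\qquad \sigma_j=\big((\Gamma^{-1})_{jj}\big)^{-1/2},$$

$$\mu_j^2=\min_{|b|=1}\mathbb E\Big\{\Big|\sum_{k\ne j}b_ks_k\Big|^2\ \Big|\ W_j=0\Big\}.$$

Thus $\sigma_j^2$ is the variance of $W_j$ given the other components. We have $\mu_j>0$ by the Schur product theorem, since the conditional covariance of the $s_k$ is twice the entrywise square of that of the $W_k$.

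### 2.2 The estimator

Fix $t\in[1,\sqrt n]$, and let $r_0$ be the smallest dyadic number with $r_0\ge t/\sqrt n$. A *candidate* is a pair $(B,M)$ such that

- $B$ is invertible and $\mathbb E_n\{|(Bx)_j|^2\}=1$ for all $j$;
- $M$ is Hermitian positive definite and $M_{jj}\ge1$ for all $j$.

With $|z|_M=|M^{-1/2}z|$, we associate to a candidate the sets and the *volume*

$$E_j(r)=\big\{x:\ Bx=z^2\text{ for some }z\text{ with }|z|_M\le1,\ |z_j|\le r\big\},\qquad V=\frac{\det M}{|\det B|^2}.$$

The set $E_j(r)$ consists of the observations that the candidate regards as typical and as leaving scatterer $j$ in the dark. The candidate is *admissible* if

$$\mathbb P_n(E_j(r))\ge r^2/8\qquad\text{for all }j\text{ and all dyadic }r\ge r_0.\tag{2}$$

The estimator is the matrix $B$ of any admissible candidate whose volume is at most twice the infimum over admissible candidates. If there is no such candidate, we take $B=I$. The procedure uses no knowledge of $A$ or $\Gamma$.

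### 2.3 Optimality result

**Theorem 2.1.** *There is a constant $C$, depending only on $N$, such that for all $A$, $\Gamma$, $n$ and $t\in[1,\sqrt n]$, the following holds with probability at least $1-C/t^2$. After a permutation of the rows of $B$,*

$$\angle(y_j,s_j)\le C\min\Big(\frac{t}{\sqrt n},\ \frac{t^2}{\mu_j\,n}\Big)\qquad\text{for all }j.\tag{3}$$

*If in addition $d_*\sqrt n\ge Ct$, then $T_{jj}\neq0$ for all $j$, and*

$$\Big|\frac{T_{jk}}{T_{jj}}\Big|\le C\,\frac{\sigma_j}{\sigma_k}\,\frac{t}{d_*\sqrt n}\qquad\text{for all }j\ne k.\tag{4}$$

The first bound in (3) does not involve $\Gamma$ at all. Estimate (4) controls the crosstalk, which is what matters for the columns of $A$. It does not follow from (3), because the sources may be almost linearly dependent. Note that it involves only ratios of the $\sigma_j$, which may themselves be extremely small.

Neither rate in (3) can be improved.

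**Theorem 2.2.** *Let $N\ge2$.*

*(i) There is $c>0$ such that, for every $n$ and every estimator, some $(A,\Gamma)$ gives $\mathbb P(\mathrm{err}(B)\ge c/\sqrt n)\ge1/4$.*

*(ii) For each $\Gamma$ there is $c_\Gamma>0$ such that, for every $n$ and every estimator, even one that knows $\Gamma$, some $A$ gives $\mathbb P(\mathrm{err}(B)\ge c_\Gamma/n)\ge1/4$.*

## 3 Applications to imaging

### 3.1 Measurement setting

We consider the SHG experiment of [2, 3] and take $\ell_c$ as the unit of length. We use the standard model of a speckle formed through a circular pupil,

$$W(\mathbf x)=\pi^{-1/2}\int_{|\omega|\le1}e^{i\pi\omega\cdot\mathbf x}\,d\mathcal B(\omega),\qquad\mathbf x\in\mathbb R^2,$$

where $\mathcal B$ is a complex white noise. For distinct positions $\mathbf x_j$, the vector $W_j=W(\mathbf x_j)$ is nondegenerate, and

$$\Gamma_{jk}=g(|\mathbf x_j-\mathbf x_k|),\qquad g(\rho)=\frac{2J_1(\pi\rho)}{\pi\rho}.$$

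One illumination produces the field $\mathsf Gs$ on the camera. The columns of $\mathsf G$ are the Green's functions of the scatterers, weighted by their strengths, and are assumed linearly independent. The range of $\mathsf G$ is known from the data once $n\ge N$. If $U$ is a basis of this range, then $\mathsf G=UA$ and we are in the setting (1). The choice of $U$ is immaterial, since a change of basis multiplies all volumes by the same factor. The Green's functions are estimated by $UB^{-1}=\mathsf GT^{-1}$.

### 3.2 Resolution

We have $\sin\angle(s_j,s_k)=\psi(|\mathbf x_j-\mathbf x_k|)$, where $\psi=\sqrt{1-g^4}$. On $(0,1]$ we have $g>0$ and $g'(\rho)=-2J_2(\pi\rho)/\rho<0$, while $\psi'(0)=\pi/\sqrt2$. Hence $\psi$ has a Lipschitz inverse on $[0,1]$. Define

$$\hat\psi_{jk}=\sqrt{1-|\mathbb E_n\{y_j\bar y_k\}|^2},\qquad \hat\rho_{jk}=\psi^{-1}\big(\min(\hat\psi_{jk},\psi(1))\big).$$

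**Corollary 3.1.** *For any configuration of $N$ scatterers, with probability at least $1-C/t^2$ and after relabeling,*

$$\big|\hat\rho_{jk}-|\mathbf x_j-\mathbf x_k|\big|\le Ct/\sqrt n\qquad\text{whenever }|\mathbf x_j-\mathbf x_k|\le1.$$

*Proof.* We have $\hat\psi_{jk}^2=\min_{b\in\mathbb C}\mathbb E_n\{|y_j-by_k|^2\}$. Theorem 2.1 is proved on an event where (14) below holds, so $\hat\psi_{jk}=\sin\angle(y_j,y_k)+O(r_0)$. By (3) and the triangle inequality, this equals $\sin\angle(s_j,s_k)+O(r_0)$. ∎

The mutual distances determine a cluster up to an isometry. The precision $n^{-1/2}$ is optimal already for $N=2$. Indeed, the two indistinguishable models of Appendix B.1 are pairs of scatterers whose spacings differ by an amount of order $n^{-1/2}$.

We turn to the Green's functions. Fix distinct points $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^2$ and let $\mathbf x_j=\delta\mathbf p_j$. Let $m_j$ be the least degree of a polynomial equal to $1$ at $\mathbf p_j$ and to $0$ at the other points. The $m_j$ are all equal for points on a line ($m_j=N-1$), for points on a circle ($m_j=\lfloor N/2\rfloor$), and for generic points.

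**Corollary 3.2.** *Suppose that the $m_j$ are all equal. There are $C,\delta_0>0$, depending on the $\mathbf p_j$, with the following property. If $\delta\le\delta_0$ and $\delta\sqrt n\ge Ct$, then with probability at least $1-C/t^2$, after permuting and rescaling its columns,*

$$UB^{-1}=\mathsf G(I+\mathcal E),\qquad\|\mathcal E\|\le\frac{Ct}{\delta\sqrt n}.$$

*Proof.* Since $d_*\asymp\delta$, it suffices by (4) to show that $\sigma_j\asymp\delta^{m_j}$. We have

$$\sigma_j^2=\min_{b_j=1}\frac1\pi\int_{|\omega|\le1}|f_b|^2\,d\omega,\qquad f_b(\omega)=\sum_kb_ke^{i\pi\delta\omega\cdot\mathbf p_k}.$$

On polynomials of degree less than $m_j$, evaluation at $\mathbf p_j$ is a linear combination of the evaluations at the other points. The corresponding $b$ gives $f_b=O(\delta^{m_j})$ by Taylor's formula.

Conversely, let $q$ be a polynomial of degree $m_j$ with $q(\mathbf p_k)=\delta_{jk}$. Let $\chi$ be smooth, supported in the unit disc, with integral one, and set $\chi_\delta=q(i\nabla/\pi\delta)\chi$. Integration by parts gives, for any $b$ with $b_j=1$,

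$$\int\chi_\delta f_b\,d\omega=\int\chi\, e^{i\pi\delta\omega\cdot\mathbf p_j}\,d\omega=1+O(\delta).$$

Since $\|\chi_\delta\|_{L^2}\le C\delta^{-m_j}$, the Cauchy–Schwarz inequality yields $\sigma_j\ge c\delta^{m_j}$. ∎

### 3.3 Moment methods and noise

Call $B$ a *moment method of order $p$* if it depends on the data only through the empirical moments of $(\Re x,\Im x)$ of order at most $p$. Independent randomness, such as a random initialization, is allowed. Whitening, kurtosis optimization and deflation, as performed in [2, 17], form a moment method of order $4$.

**Theorem 3.3.** *Consider the models in which the $N$ scatterers are aligned and the covariance of $x$ lies between $cI$ and $CI$, for suitable constants depending only on $N$.*

*(i) For each $p\ge1$ there is $c_p>0$ such that, for all large $n$ and every moment method of order $p$, one of these models gives*

$$\mathbb P\big(\mathrm{err}(B)\ge c_p\,n^{-1/(2N)}\big)\ge1/4.$$

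*(ii) Suppose that an independent circular Gaussian noise of covariance $\nu^2I$, with $0<\nu\le1$, is added to each sample. For every $n$ and every estimator, one of these models gives*

$$\mathbb P\big(\mathrm{err}(B)\ge c\,(\nu^2/n)^{1/(2N)}\big)\ge1/4.$$

The models used in (i) are clusters of spacing $\delta\asymp n^{-1/(2N)}$, for which the error is as large as the angle between the sources. Corollary 3.2 applies to these same clusters. For ten aligned scatterers, moment methods thus need on the order of $\delta^{-20}$ illuminations at least, whereas on the order of $\delta^{-2}$ suffice. Part (ii) shows that the absence of noise in Theorem 2.1 is essential.

## 4 Conclusion

For noiseless SHG speckle data, the optimal separation error is of order $n^{-1/2}$ in the worst case over all correlations, and of order $n^{-1}$ for given correlations. The resolution is therefore $\ell_c/\sqrt n$, with an exponent that does not depend on the number of scatterers. The information responsible for this is carried by the zeros of the speckle and is lost by moment methods.

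Three points are left open. Our constants grow very quickly with $N$, and we have not tried to find their true size. The estimator solves a nonconvex problem, for which we do not offer an efficient algorithm. Finally, Theorem 3.3(ii) is only a lower bound, and the optimal rate at a given noise level remains to be found.

## Appendix A. Proof of Theorem 2.1

The proof has three steps. An output $y_j$ that is dark often enough must be close to the square of a Gaussian variable. A volume estimate then matches these Gaussian variables with the $W_j$. An induction on the scale $r$ transfers (2) from frequencies to probabilities without logarithmic loss.

### A.1 Preliminaries

Write $\Gamma=LL^*$ and $W=LZ$, where $Z$ has density $\pi^{-N}e^{-|Z|^2}$. Then $W_j=v_j^TZ$ for unit vectors $v_j$. Sets of values of $x$ are identified with their preimages in the variable $Z$.

For unit vectors $u,v$, let $d(u,v)=\sqrt{1-|u^*v|^2}$. This is a metric on complex lines, and $d(v_j,v_k)=d_{jk}$. Given $u$, write $Z=\xi\bar u+Z^\perp$ with $\xi=u^TZ$, so that $\xi$ and $Z^\perp$ are independent. For any unit vector $v$,

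$$v^TZ=\alpha\,\xi+d(u,v)\,\eta,\qquad|\alpha|\le1,\quad|\eta|\le|Z^\perp|,\tag{5}$$

where $\alpha$ is a constant and $\eta$ is a standard complex Gaussian variable independent of $\xi$.

A linear combination of the sources has the form $y=Z^TQZ$ with $Q$ symmetric. It satisfies $\|y\|_2^2=2\|Q\|^2$ and $|y|\le\|Q\||Z|^2$. By the Takagi factorization, $y=\sum_ia_iZ_i'^2$ in suitable unitary coordinates, with $a_1\ge a_2\ge\dots\ge0$. Isolating the first term, we write

$$y=a\,(u^TZ)^2+Z^TRZ,\qquad a=a_1,\quad|u|=1,\quad R\bar u=0.\tag{6}$$

If $1/2\le\|Q\|\le1$, then $1/(2\sqrt N)\le a\le1$.

**Lemma A.1.** *If $1/2\le\|Q\|\le1$ and $\mathbb P(|y|\le r^2)\ge r^2/16$ for some $r\in(0,1]$, then $\|R\|\le C_1r^2$, where $C_1$ depends only on $N$.*

*Proof.* We may assume $a_2>0$. The density of $a_iZ_i'^2$ at $w\in\mathbb C$ is at most $1/(2\pi a_i|w|)$. Integrating over a disc, we get for all $b\in\mathbb C$ and $h>0$

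$$\mathbb P\big(|a_iZ_i'^2+b|\le h\big)\le\frac h{a_i}\min\Big(1,\frac{2h}{|b|}\Big)\le\frac h{a_i}\sqrt{\frac{2h}{|b|}}.$$

Let now $b=\sum_{i\ge2}a_iZ_i'^2$. The bound with $i=2$ gives $\mathbb P(|b|\le h)\le h/a_2$ for all $h$, so $\mathbb E\{|b|^{-1/2}\}\le2a_2^{-1/2}$. The bound with $i=1$ then gives

$$\mathbb P(|y|\le h)\le\frac h{a_1}\sqrt{\frac{8h}{a_2}}.$$

Taking $h=r^2$ yields $a_2\le Cr^2$, and $\|R\|\le\sqrt N a_2$. ∎

**Lemma A.2.** *Let $u_1,\dots,u_N,v_1,\dots,v_N$ be points of a metric space of diameter at most one, and let $K\ge1$ and $r\in(0,1]$. Suppose that for all $j$ and all $\rho\in[r,1]$,*

$$\prod_{l}\big(\rho+d(u_j,v_l)\big)\le K\prod_l\big(\rho+d(u_j,u_l)\big).\tag{7}$$

*Then $\Delta:=\min_\pi\max_jd(u_{\pi(j)},v_j)\le C(N,K)\,r$.*

*Proof.* Assume $\Delta>0$. Set $\varepsilon_0=1$ and $\varepsilon_{i+1}=(\varepsilon_i/2)^N/(2K)$. There are fewer than $2N^2$ pairs among the $2N$ points. Hence, for some $i<2N^2$, no mutual distance lies in $(\rho,\rho']$, where $\rho=\varepsilon_{i+1}\Delta$ and $\rho'=\varepsilon_i\Delta$.

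Since $2\rho\le\rho'$, being at distance at most $\rho$ is an equivalence relation on the $2N$ points. If each class contained as many $u$'s as $v$'s, we would have $\Delta\le\rho$, which is false. Some class therefore contains $m$ of the $u$'s and fewer than $m$ of the $v$'s.

Pick $u_j$ in this class. Let $\alpha_1\le\dots\le\alpha_N$ be the ordered distances $d(u_j,u_l)$, and $\beta_1\le\dots\le\beta_N$ the ordered distances $d(u_j,v_l)$. Then $\alpha_m\le\rho$ and $\beta_m>\rho'$. Moreover $|\alpha_l-\beta_l|\le\Delta$ for all $l$, because sorting does not increase the supremum distance between two lists. The ratio $(\rho+\beta_l)/(\rho+\alpha_l)$ is thus at least

$$\frac12\quad(l<m),\qquad\frac{\rho'}{2\rho}\quad(l=m),\qquad\frac{\rho'}{\rho'+\Delta}\ge\frac{\varepsilon_i}2\quad(l>m).$$

The product of these ratios is at least $(\varepsilon_i/2)^N/\varepsilon_{i+1}=2K$. By (7), this forces $\rho<r$, so $\Delta\le r/\varepsilon_{2N^2}$. ∎

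### A.2 The volume estimate

In this subsection $(B,M)$ is deterministic, with $B$ invertible, $M$ positive definite and $M_{jj}\ge1$. We write $y_j=Z^TQ_jZ$ and assume that

$$1/2\le\|Q_j\|\le1\qquad\text{for all }j.\tag{8}$$

We denote by $a_j,u_j,R_j$ the terms of (6) for $y_j$. Let $V_0=|\det A|^2\det\Gamma$.

**Lemma A.3.** *Let $r\in(0,1]$, and suppose that $\mathbb P(E_j(r))\ge r^2/16$ for all $j$. Then each $E_j(r)$ has a subset $F_j(r)$, of probability at least $r^2/32$, on which, for all $l$,*

$$|Z|\le C,\quad|u_j^TZ|\le Cr,\quad|y_l|\le C\big(r+d(u_j,u_l)\big)^2,\quad|W_l|\ge c\big(r+d(u_j,v_l)\big).\tag{9}$$

*Moreover,*

$$\prod_l\big(r+d(u_j,v_l)\big)^2\le C\,\frac V{V_0}\prod_l\big(r+d(u_j,u_l)\big)^2.\tag{10}$$

*Proof.* Since $|y_l|\le r^2$ on $E_l(r)$, Lemma A.1 gives $\|R_l\|\le C_1r^2$ for all $l$. Decompose $Z$ along $u=u_j$. On $E_j(r)$, (6) gives

$$|\xi|^2\le Cr^2(1+|Z^\perp|^2).$$

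Given $Z^\perp$, this event has probability at most $Cr^2(1+|Z^\perp|^2)$. We can therefore choose $K_1=K_1(N)$ so that removing $\{|Z^\perp|>K_1\}$ from $E_j(r)$ costs a probability of at most $r^2/64$. On what remains, $|\xi|\le K_2r$ for some $K_2=K_2(N)\ge1$. The first three bounds in (9) follow from (5) and (6).

For each $l$, we next remove the set where $|W_l|\le\varepsilon(r+d)$, with $d=d(u_j,v_l)$. If $d\le r$, this costs at most $\mathbb P(|W_l|\le2\varepsilon r)\le4\varepsilon^2r^2$. If $d>r$, then $W_l$ has variance $d^2$ given $\xi$, and the cost is at most $4\varepsilon^2\,\mathbb P(|\xi|\le K_2r)\le4\varepsilon^2K_2^2r^2$. For $\varepsilon=\varepsilon(N)$ small, the total cost is at most $r^2/64$. This defines $F_j(r)$ and proves (9).

The map $W\mapsto W^2$ is $2^N$-to-one with real Jacobian $\prod_l4|s_l|$. The density of $x$ is therefore at most $\big((2\pi)^NV_0\prod_l|s_l|\big)^{-1}$. Changing variables to $y=Bx$, and then to $z$ with $y=z^2$, we find

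$$\begin{aligned}\mathbb E\Big\{\mathbf 1_{E_j(r)}\prod_l\frac{|s_l|}{|y_l|}\Big\}&\le\frac{C}{V_0|\det B|^2}\int_{BE_j(r)}\frac{dy}{\prod_l|y_l|}\\&\le\frac{C}{V_0|\det B|^2}\,\mathrm{vol}\{z:\ |z|_M\le1,\ |z_j|\le r\}.\end{aligned}$$

Substituting $z=M^{1/2}\zeta$ shows that the last volume is at most $Cr^2\det M/M_{jj}$. The expectation is thus at most $Cr^2V/V_0$. Bounding it from below on $F_j(r)$ with (9) gives (10). ∎

For dyadic $r$, consider the property

$$\mathbb P(E_j(\rho))\ge\rho^2/16\quad\text{for all }j\text{ and all dyadic }\rho\ge r.\tag{$\mathcal H_r$}$$

**Lemma A.4.** *There are constants $C_2$ and $\Lambda\ge1$, depending only on $N$, such that the following holds. Suppose that $(\mathcal H_r)$ is satisfied and that $V\le2(4N)^NV_0$. Then, after relabeling the $y_j$,*

$$\|R_j\|\le C_1r^2,\qquad d(u_j,v_j)\le C_2r\qquad\text{for all }j.\tag{11}$$

*Moreover $E_j(r/2)\subset D_{r/2}$ for all $j$, where*

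$$D_\rho=\Big\{\min_k|W_k|\le\Lambda\rho\,(1+|Z|)\Big\}.\tag{12}$$

*Proof.* By (10), inequality (7) holds for dyadic $\rho\ge r$ with $K=K(N)$. It extends to all $\rho\in[r,1]$ upon multiplying $K$ by $2^N$. Lemmas A.1 and A.2 then give (11). On $E_j(r/2)$, (6) and (11) give $|u_j^TZ|\le Cr(1+|Z|)$. Finally, $|W_j|\le|u_j^TZ|+C_2r|Z|$ by (5). ∎

The set $D_1$ is the whole space, since $|W_k|\le|Z|$. Since $|W_k|^2/|Z|^2$ has the Beta$(1,N-1)$ law, we also have

$$\mathbb P(D_\rho)\le4N^2\Lambda^2\rho^2.\tag{13}$$

### A.3 Sampling estimates

Let $\mathcal C$ be the class of all the sets $E_j(r)$, as $B$, $M$, $j$ and $r$ vary. It is a semialgebraic family, so its Vapnik–Chervonenkis dimension $\mathsf v$ is finite and bounded in terms of $N$ alone [7, Chapter 5]. We use the Vapnik–Chervonenkis inequality [6, Chapters 12 and 13] in the following form. For $m$ independent samples from any law, the probability that the count of some set of $\mathcal C$ deviates from its mean by more than $\lambda$ is at most $8(m+1)^{\mathsf v}e^{-\lambda^2/(32m)}$.

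**Lemma A.5.** *With probability at least $1-C/t^2$, the following hold for every linear combination $y$ of the sources, every $j$, every dyadic $r\ge r_0$, and every $E\in\mathcal C$:*

$$\big|\mathbb E_n\{|y|^2\}-\|y\|_2^2\big|\le\frac{r_0}2\|y\|_2^2,\tag{14}$$

$$\mathbb P_n\big(|W_j|\le r,\ |Z|^2\le2N\big)\ge r^2/8,\tag{15}$$

$$\mathbb P_n(E\cap D_r)\le\mathbb P(E\cap D_r)+r^2/16.\tag{16}$$

*Proof.* Take an $L^2$-orthonormal basis of the span of the sources. Its elements have fourth moments bounded by $C$, because $|y|\le\|y\|_2|Z|^2$. Chebyshev's inequality for the empirical Gram matrix shows that (14) fails with probability at most $C/(nr_0^2)\le C/t^2$.

Decompose $Z$ along $v_j$. By independence and Markov's inequality, the event in (15) has probability at least

$$(1-e^{-r^2})\,\mathbb P(|Z^\perp|^2\le2N-1)\ge r^2/4.$$

By Chernoff's bound, (15) fails for given $j$ and $r$ with probability at most $e^{-nr^2/32}$.

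For (16), let $\lambda=nr^2/32$, and let $m$ be the number of samples in $D_r$. By (13) and Bernstein's inequality, $m\le n\mathbb P(D_r)+\lambda\le Cnr^2$ outside an event of probability $e^{-cnr^2}$. Given $m$, these samples are independent with law $\mathbb P(\cdot\,|D_r)$. Hence, outside a further event of probability $C(1+nr^2)^{\mathsf v}e^{-cnr^2}$, every $E\in\mathcal C$ contains at most

$$m\,\mathbb P(E|D_r)+\lambda\le n\,\mathbb P(E\cap D_r)+2\lambda$$

of them. This is (16).

Since $nr_0^2\ge t^2$, the failure probabilities of (15) and (16), summed over dyadic $r\ge r_0$, total at most $Ce^{-ct^2}\le C/t^2$. ∎

### A.4 Proof of estimate (3)

We work on the event of Lemma A.5. By (14), every candidate satisfies (8).

*The true model is admissible.* Let $\gamma_j=\mathbb E_n\{|s_j|^2\}$, which lies in $[1,3]$ by (14). Set

$$S=\mathrm{diag}(\gamma_j^{-1/4}),\qquad B_0=S^2A^{-1},\qquad M_0=2N\,S\Gamma S.$$

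Then $(B_0,M_0)$ is a candidate. With $z=SW$, we have $B_0x=z^2$, $|z_j|\le|W_j|$ and $|z|_{M_0}^2=|Z|^2/(2N)$. So (15) implies (2). The volume of this candidate is $(2N)^NV_0\prod_j\gamma_j^{1/2}\le(4N)^NV_0$.

*The estimator is well defined.* Since $D_1$ is the whole space, (2) and (16) show that every admissible candidate satisfies $(\mathcal H_1)$. Inequality (10) with $r=1$ then gives $V\ge cV_0$. The infimum of the volumes is therefore positive, and the selected candidate satisfies $V\le2(4N)^NV_0$.

*Induction on the scale.* Suppose that the selected candidate satisfies $(\mathcal H_r)$ for some dyadic $r>r_0$. By Lemma A.4, $E_j(r/2)\subset D_{r/2}$. By (2) and (16),

$$\mathbb P(E_j(r/2))\ge\frac{(r/2)^2}8-\frac{(r/2)^2}{16},$$

which gives $(\mathcal H_{r/2})$. Hence $(\mathcal H_{r_0})$ holds, and so does (11) with $r=r_0$.

*The two rates.* Applying (5) with $u=v_j$ and $v=u_j$, we obtain

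$$y_j=a_j(\alpha W_j+d\,\eta)^2+Z^TR_jZ,\qquad d\le C_2r_0,\quad\|R_j\|\le C_1r_0^2.\tag{17}$$

Thus $\|y_j-a_j\alpha^2s_j\|_2\le Cr_0$. Since $\|y_j\|_2\ge1/\sqrt2$, this gives $\angle(y_j,s_j)\le Cr_0$.

Now condition on $W_j=0$. Then $y_j=\sum_{k\ne j}T_{jk}s_k$, and by (17) its conditional $L^2$ norm is at most $Cr_0^2$. By the definition of $\mu_j$,

$$\Big(\sum_{k\ne j}|T_{jk}|^2\Big)^{1/2}\le Cr_0^2/\mu_j.$$

Hence $\|y_j-T_{jj}s_j\|_2\le Cr_0^2/\mu_j$. As $r_0<2t/\sqrt n$, estimate (3) is proved.

### A.5 Proof of estimate (4)

We keep the selected candidate and assume that $\kappa=r_0/d_*$ is smaller than a suitable constant depending on $N$. Near a point $Z$ where no $y_l$ vanishes, the equation $z^2=y$ has $2^N$ holomorphic solutions $z(Z)$, which we call branches. For a unit vector $e$, define

$$\Theta_e(Z)=\sum_{\text{branches with }|z(Z)|_M\le1}|\partial_ez(Z)|_M^2.$$

At almost every point of $E_j(r)$, this sum has at least one term.

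**Lemma A.6.** *If the set $\Omega$ is invariant under translations by $\mathbb Ce$, then $\mathbb E\{\mathbf 1_\Omega\Theta_e\}\le N2^N\,\mathbb P(\Omega)$.*

*Proof.* Consider a line $Z_0+\tau e$, $\tau\in\mathbb C$, on which no $y_l$ vanishes identically. On the curve

$$\{(\tau,z):\ z^2=y(Z_0+\tau e),\ z_l\ne0\text{ for all }l\},$$

let $\phi$ be a coordinate of $M^{-1/2}z$. A point where $\phi=b$ and $d\phi/d\tau\ne0$ is an isolated solution of $N$ quadratic equations and one linear equation in $\mathbb C^{N+1}$. By Bézout's theorem there are at most $2^N$ such points for each $b$. By the area formula, the integral of $|d\phi/d\tau|^2$ over $\{|\phi|\le1\}$, summed over the branches, is at most $2^N\pi$.

Summing over the $N$ coordinates gives $\int\Theta_e(Z_0+\tau e)\,d\tau\le N2^N\pi$. The component of $Z$ along $e$ has density at most $1/\pi$ and is independent of the orthogonal component. The lemma follows. ∎

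The vector $f_k=\sigma_kL^{-1}e_k$ has norm one, and $\partial_{f_k}W=\sigma_ke_k$. Differentiating $z^2=TW^2$ gives

$$\partial_{f_k}z=\sigma_kW_k\sum_l\frac{T_{lk}}{z_l}\,e_l.\tag{18}$$

Set $\beta_{lk}=\sigma_k|T_{lk}|\,|e_l|_M$ and $\beta_k'=\sum_{l\ne k}\beta_{lk}$. By (5), (6) and (11), on the bounded sets $F_j(r)$ we have

$$|z_l|\ge c|W_l|-Cr_0.\tag{19}$$

*Off-diagonal terms.* Let $j\ne k$. By (5), (9) and (11), $F_j(r_0)$ is contained in a set $\Omega=\{|W_j|\le Cr_0\}$. This set is invariant along $f_k$ and has probability at most $Cr_0^2$, while $\mathbb P(F_j(r_0))\ge r_0^2/32$. By Lemma A.6, there are a point of $F_j(r_0)$ and a branch at which $|\partial_{f_k}z|_M\le C$.

At this point $|z_j|\le r_0$. For $l\ne j$ we have $d(u_j,v_l)\ge d_*/2$, so (9) and (19) give $|W_l|\ge cd_*$ and $|z_l|\ge cd_*$. Isolating the term $l=j$ in (18), we get

$$\frac{\beta_{jk}}{r_0}\le\frac C{d_*}\Big(1+\sum_{l\ne j}\beta_{lk}\Big).$$

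Summing over $j\ne k$ yields

$$\beta_k'\le C\kappa\,(1+\beta_{kk}+\beta_k').\tag{20}$$

*Diagonal terms.* On $F_1(1)$, all $|W_l|$ and $|z_l|$ lie between $c$ and $C$, by (9) and (19). Apply Lemma A.6 with $\Omega$ the whole space and $e=e_1,\dots,e_N$. We obtain a point of $F_1(1)$ and a branch at which the matrix $J=M^{-1/2}\,\partial z/\partial Z$ has norm at most $C$. Since $\partial z/\partial Z=\mathrm{diag}(1/z_l)\,T\,\mathrm{diag}(W_l)\,L$, we have

$$|\det J|^2=\frac{V_0}V\prod_l\frac{|W_l|^2}{|z_l|^2}\ge c.$$

So $J^{-1}$ is bounded as well, and $c\le|\partial_{f_k}z|_M\le C$ at this point for every $k$. By (18),

$$\beta_{kk}\le C(1+\beta_k'),\qquad\beta_{kk}+\beta_k'\ge c.\tag{21}$$

*Conclusion.* For small $\kappa$, (20) and (21) give $\beta'_k\le C\kappa$ and $\beta_{kk}\ge c$ for all $k$. Therefore

$$\Big|\frac{T_{jk}}{T_{jj}}\Big|=\frac{\sigma_j}{\sigma_k}\,\frac{\beta_{jk}}{\beta_{jj}}\le C\,\frac{\sigma_j}{\sigma_k}\,\kappa.$$

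This is (4), and Theorem 2.1 is proved. ∎

## Appendix B. Proof of Theorem 2.2

We use Le Cam's two-point method [16, Chapter 2]. Consider two models, with mixing matrices $A$ and $\tilde A$, such that:

- in both, the covariance of $x$ has bounded condition number;
- some row of $A^{-1}$ makes a Euclidean angle at least $\theta$ with every complex line spanned by a row of $\tilde A^{-1}$;
- the laws of the statistic available to the estimator are at total variation distance at most $1/2$.

Since $\sin\angle(y,y')=\min_b\|y-by'\|_2/\|y\|_2$, the angles between outputs are comparable, in both models, to the Euclidean angles between the corresponding rows. So no matrix $B$ has $\mathrm{err}(B)<c\theta$ in both models, where $c$ depends on the condition numbers. It follows that $\mathbb P(\mathrm{err}(B)\ge c\theta)\ge1/4$ in one of them.

For densities $p$ and $q$, the Hellinger distance is given by $d_H^2=1-\int\sqrt{pq}$. For $n$ independent samples, the total variation distance is at most $\sqrt{2n}\,d_H$.

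### B.1 Proof of (i)

It suffices to treat $N=2$, since we can append the same independent coordinates $x_j=Z_j^2$, $j\ge3$, to both models. For $0\le\delta\le1/2$, let $p_\delta$ be the density of

$$x=(Z_1^2+\delta^2Z_2^2,\ Z_1Z_2).$$

For $\delta>0$, the identity $x_1\pm2\delta x_2=(Z_1\pm\delta Z_2)^2$ shows that this is a model (1). The rows of $A^{-1}$ are proportional to $(1,\pm2\delta)$. The covariance of $x$ is $\mathrm{diag}(2+2\delta^4,1)$. We claim that

$$d_H^2(p_\delta,p_0)\le3\delta^2.\tag{22}$$

In the variables $u=Z_1^2$ and $v=Z_1Z_2$, we have

$$p_0(u,v)=\frac1{2\pi^2|u|^2}\exp\Big(-|u|-\frac{|v|^2}{|u|}\Big).$$

The law $p_\delta$ is the image of $p_0$ under $\Psi(u,v)=(u(1+\zeta),v)$, where $\zeta=\delta^2v^2/u^2=\delta^2Z_2^2/Z_1^2$. This map is injective on $\{|\zeta|<1\}$, and its real Jacobian is $|1-\zeta|^2$. Hence $p_\delta\circ\Psi\ge p_0/|1-\zeta|^2$ there. Changing variables, we get

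$$\int\sqrt{p_\delta p_0}\ge\mathbb E\{\mathbf 1_{|\zeta|<1/2}\,e^{X}\},$$

$$X=\log\frac{|1-\zeta|}{|1+\zeta|}-\frac{|Z_1|^2}2\big(|1+\zeta|-1\big)-\frac{|Z_2|^2}2\big(|1+\zeta|^{-1}-1\big).$$

Given $|Z_1|$ and $|Z_2|$, the phase of $\zeta$ is uniform. For $|\zeta|<1/2$, the averages of $\log|1\pm\zeta|$ over this phase vanish. By the Cauchy–Schwarz inequality, the averages of $|1+\zeta|$ and $|1+\zeta|^{-1}$ are at most $1+|\zeta|^2$. Using $e^X\ge1+X$, we obtain

$$d_H^2(p_\delta,p_0)\le\mathbb P(|\zeta|\ge1/2)+\tfrac12\,\mathbb E\{|Z|^2|\zeta|^2\mathbf 1_{|\zeta|<1/2}\}.$$

The ratio $|Z_2/Z_1|^2$ has density $(1+\rho)^{-2}$ on $(0,\infty)$. It is independent of $|Z|^2$, which has mean $2$. The right-hand side is thus at most $2\delta^2+\delta^2/2$, which proves (22).

By the triangle inequality, $d_H^2(p_\delta,p_{2\delta})\le27\delta^2$. For $\delta=1/(15\sqrt n)$, the models $p_\delta$ and $p_{2\delta}$ satisfy the three conditions above with $\theta=c\delta$. ∎

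### B.2 Proof of (ii)

We compare $x=s$ with $x=s+\varepsilon s_2e_1$, for the same $\Gamma$. Given $W_2,\dots,W_N$, the variable $W_1$ has a Gaussian density $\varphi$, with some mean $m$ and variance $\sigma_1^2$. The conditional density of $s_1$ is

$$f(u)=\sum_{w^2=u}\frac{\varphi(w)}{4|w|^2}.$$

We estimate $\int\big(\sqrt{f(u+h)}-\sqrt{f(u)}\big)^2du$ for $h\in\mathbb C$. The region $|u|\le2|h|$ contributes at most $2\,\mathbb P(|W_1|^2\le3|h|)\le6|h|/\sigma_1^2$. The rest contributes at most $\frac14|h|^2\int_{|u|\ge|h|}|\nabla f|^2/f$. The Cauchy–Schwarz inequality, applied to the two terms of $f$, gives

$$\int_{|u|\ge|h|}\frac{|\nabla f|^2}f\le2\int_{|w|^2\ge|h|}\Big(\frac1{|w|^4}+\frac{|w-m|^2}{\sigma_1^4|w|^2}\Big)\varphi(w)\,dw\le\frac4{\sigma_1^2|h|},$$

where we used $\varphi\le1/(\pi\sigma_1^2)$ for the first term. The total is at most $7|h|/\sigma_1^2$.

Taking $h=-\varepsilon s_2$ and averaging, with $\mathbb E\{|s_2|\}=1$, we find $d_H^2\le4\varepsilon/\sigma_1^2$. For $\varepsilon=\sigma_1^2/(32n)$, the three conditions hold with $\theta=c\varepsilon$, and the condition numbers are bounded in terms of $\Gamma$. ∎

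## Appendix C. Proof of Theorem 3.3

### C.1 Two close models

The construction is a moment-matching argument of the kind used in [4, 8]. Let $\Pi(\tau)=\prod_{j=1}^N(\tau-j)$. Let $\tilde\Pi=\Pi+\varepsilon$, where $\varepsilon>0$ is fixed and so small that the roots $\tilde\tau_j$ of $\tilde\Pi$ are real and simple. None of them is a root of $\Pi$. The first model has scatterers at the points $(\delta j,0)$, and the second at the points $(\delta\tilde\tau_j,0)$.

The field $W(\tau)=W(\tau,0)$ extends to an entire function of $\tau$. Its values on $|\tau|=1$ are Gaussian with bounded variance. Let $x^\delta\in\mathbb C^N$ be the coefficient vector of the polynomial of degree less than $N$ that interpolates $W^2$ at the points $\delta j$. Define $\tilde x^\delta$ in the same way at the points $\delta\tilde\tau_j$.

Both are models (1). The rows of $A^{-1}$ are $(1,\tau,\dots,\tau^{N-1})$, evaluated at the respective nodes. For small $\delta$, the second condition of Appendix B therefore holds with $\theta=c\delta$.

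With $\Pi_\delta(\tau)=\delta^N\Pi(\tau/\delta)$, Hermite's formula reads

$$\sum_{k=0}^{N-1}x_k^\delta\tau^k=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\Pi_\delta(\zeta)-\Pi_\delta(\tau)}{\zeta-\tau}\,\frac{W(\zeta)^2}{\Pi_\delta(\zeta)}\,d\zeta.$$

Passing to the second model adds the constant $\varepsilon\delta^N$ to $\Pi_\delta$. This leaves the first fraction unchanged and modifies $1/\Pi_\delta$ by $O(\delta^N)$ on the circle. Hence, in every $L^q$ with $q<\infty$,

$$x^\delta-\tilde x^\delta=O(\delta^N),\qquad x^\delta\to x^0\quad\text{as }\delta\to0,\tag{23}$$

where $x^0$ is the vector of the first $N$ Taylor coefficients of $W^2$ at $0$.

The first $N$ Taylor coefficients of $W$ form a nondegenerate Gaussian vector. The map from these to $x^0$ is triangular, with complex Jacobian $(2W(0))^N$. So $x^0$ has a density. In particular its covariance is nondegenerate, and the first condition of Appendix B holds for small $\delta$. It remains to check the third.

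### C.2 Proof of (i)

We use the following result of Nourdin, Nualart and Poly [12, Theorem 4.1]. Let $F_n$ be centered random vectors of fixed dimension, with components in a fixed finite sum of Wiener chaoses. Suppose that $F_n$ converges in law, and that the expected determinant of its Malliavin matrix is bounded away from zero. Then $F_n$ converges in total variation.

Let $\Phi(x)$ be the vector of all monomials in $(\Re x,\Im x)$ of degree between $1$ and $p$. Since $x^0$ has a density, the covariance $\Sigma$ of $\Phi(x^0)$ is nondegenerate. Take $\delta=\kappa n^{-1/(2N)}$, where $\kappa>0$ is a small constant, and set

$$F_n=\sqrt n\,\big(\mathbb E_n\{\Phi(x^\delta)\}-\mathbb E\{\Phi(x^\delta)\}\big).$$

Define $\tilde F_n$ likewise from $\tilde x^\delta$. By (23) and Lyapunov's theorem, both converge in law to $\mathcal N(0,\Sigma)$. Their components lie in the chaoses of order at most $2p$.

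The Malliavin matrix of $F_n$ is the average of $n$ independent copies of that of $\Phi(x^\delta)$. The entries of the latter are bounded in $L^2$, by the equivalence of Sobolev norms on a finite sum of chaoses. By the Gaussian Poincaré inequality, its expectation dominates the covariance of $\Phi(x^\delta)$, which tends to $\Sigma$. So the Malliavin matrix of $F_n$ dominates $\Sigma/2$ with probability tending to one. The same is true for $\tilde F_n$. Both sequences therefore converge to $\mathcal N(0,\Sigma)$ in total variation.

After a common affine change of variables, the empirical moments in the two models are $F_n$ and $\tilde F_n+b_n$. By (23),

$$|b_n|=\sqrt n\,\big|\mathbb E\{\Phi(\tilde x^\delta)-\Phi(x^\delta)\}\big|\le C_p\sqrt n\,\delta^N=C_p\kappa^N.$$

Their total variation distance is at most $C_p'\kappa^N+o(1)$. This is below $1/2$ for $\kappa$ small and $n$ large, which proves (i). ∎

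### C.3 Proof of (ii)

By joint convexity and (23), the Kullback–Leibler divergence between the laws of the $n$ noisy samples in the two models is at most

$$\frac n{\nu^2}\,\mathbb E\{|x^\delta-\tilde x^\delta|^2\}\le\frac{Cn\delta^{2N}}{\nu^2}.$$

Take $\delta=\kappa(\nu^2/n)^{1/(2N)}$ with $\kappa$ small. Pinsker's inequality bounds the total variation distance by $1/2$, which proves (ii). ∎

## References

[1] A. Auddy and M. Yuan, *Large dimensional independent component analysis: statistical optimality and computational tractability*, arXiv:2303.18156 (2023).

[2] R. Bartels and O. Pinaud, *Blind source separation for imaging*, arXiv:2602.10277 (2026).

[3] R. Bartels, O. Pinaud, and M. Varughese, *Speckle imaging with blind source separation and total variation deconvolution*, Inverse Problems, 41 (2025), p. 065003.

[4] D. Batenkov, G. Goldman, and Y. Yomdin, *Super-resolution of near-colliding point sources*, Information and Inference, 10 (2021), pp. 515–572.

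[5] M. Castella, S. Rafi, P. Comon, and W. Pieczynski, *Separation of instantaneous mixtures of a particular set of dependent sources using classical ICA methods*, EURASIP Journal on Advances in Signal Processing, 2013:62.

[6] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] P. Heinrich and J. Kahn, *Strong identifiability and optimal minimax rates for finite mixture estimation*, Annals of Statistics, 46 (2018), pp. 2844–2870.

[9] T. A. Hensel, J. O. Wirth, O. L. Schwarz, and S. W. Hell, *Diffraction minima resolve point scatterers at few hundredths of the wavelength*, Nature Physics, 21 (2025).

[10] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[11] G. Mesters and P. Zwiernik, *Non-independent components analysis*, arXiv:2206.13668 (2022).

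[12] I. Nourdin, D. Nualart, and G. Poly, *Absolute continuity and convergence of densities for random vectors on Wiener chaos*, Electronic Journal of Probability, 18 (2013); arXiv:1207.5115.

[13] M. Pascucci, G. Tessier, V. Emiliani, and M. Guillon, *Superresolution imaging of optical vortices in a speckle pattern*, Phys. Rev. Lett., 116 (2016), p. 093904.

[14] A. Ribot, A. Seigal, and P. Zwiernik, *Beyond independent component analysis: identifiability and algorithms*, arXiv:2510.07525 (2025).

[15] P. J. Rousseeuw, *Multivariate estimation with high breakdown point*, in Mathematical Statistics and Applications, Vol. B, Reidel, 1985, pp. 283–297.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] V. Zarzoso and P. Comon, *Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size*, IEEE Transactions on Neural Networks, 21 (2010), pp. 248–261.
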